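# A Short Proof of OCMT Selection Consistency under Parameter Instability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the theorem of Chudik, Pesaran and Sharifvaghefi (2023) that One Covariate at a Time Multiple Testing (OCMT) retains every signal and discards every noise variable when regression coefficients vary over time. The selection rule is rewritten in terms of three sample moments, and one elementary martingale inequality controls all three. An example shows that the theorem as printed needs a property of the target variable which the original proof uses, but which the stated assumptions do not imply. The bound proved here does not need that property, and it yields the printed bound, with the same exponent, whenever the property holds. The results on post-selection estimation and fit also receive a short proof.

## 1 Introduction

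Variable selection is harder to justify when regression coefficients change over time. The OCMT procedure of Chudik, Kapetanios and Pesaran (2018) keeps a covariate if its marginal $t$-ratio exceeds a critical value that grows with the number of candidates. Chudik, Pesaran and Sharifvaghefi (2023), henceforth CPS, study this procedure under parameter instability. Their main result, Theorem 1, bounds the probability of losing a signal or admitting a noise variable. Their other two theorems build on it.

The CPS proof treats the numerator and the standard error of each $t$-ratio separately, and controls the residual variance through general results on projections and on inverses of estimated covariance matrices. It draws on twenty-two lemmas (S-2.1 to S-2.6, S-3.1 to S-3.9, S-3.11, and S-3.15 to S-3.20). Six of them, including the central martingale inequality, are quoted from earlier papers. We know of no other proof. Kapetanios, Sarafidis and Ventouri (2026) analyze a related stepwise procedure, but they assume constant coefficients and exponential mixing, and they also rely on quoted concentration inequalities.

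This paper gives a proof with one lemma, which is proved in a few lines. The selection rule depends only on the sample means of $x_{it}y_t$, $x_{it}^2$ and $y_t^2$, so residuals, projections and matrix inverses are not needed. The lemma applies to these products as they stand, without truncation, and gives the Gaussian constant on which the exponent of the theorem depends.

The printed statement does need repair. Its proof treats certain variances as bounded away from zero, and treats the conditional second moment of $y_t$ as non-random. Neither property follows from the listed assumptions, and Examples 1 and 2 show that the statement fails if either is dropped. We make the first explicit. Theorem 1 dispenses with the second, and Corollary 1 recovers the CPS bound when it holds.

The tools have well-known origins. The link between a $t$-ratio and a sample correlation is classical. The use of $\log(1+w+w^2/2)$ is due to Catoni (2012), and Wang and Ramdas (2023) develop it for martingales. Our lemma is an inequality of the type of Freedman (1975). Related bounds with cubic remainders appear in Fan, Grama and Liu (2015, Corollary 2.2) and Ramdas and Martinez-Taboada (2026). Passing between tails and moments, and placing a random variance on a geometric grid, are standard devices. What is new here is the proof assembled from these tools, together with the corrected statement.

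Section 2 describes the model and the procedure. Section 3 states the assumptions and results, and Section 4 concludes. The proofs are in the theory supplement that follows the references.

**Notations:** $C$ is a generic finite positive constant that does not depend on $i$, $t$ or $T$. We write $f_T=\ominus(g_T)$ if $f_T/g_T$ is eventually bounded above and away from zero, and $f_T\sim g_T$ if this ratio tends to one. The sample mean of a sequence is $\langle z\rangle=T^{-1}\sum_{t=1}^Tz_t$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|Z\|_n=(\mathbb E|Z|^n)^{1/n}$. The dependence of time averages on $T$ is suppressed.

## 2 The model and the OCMT procedure

The target variable is generated by

$$
y_t=\sum_{j=1}^k\beta_{jt}x_{jt}+u_t,\qquad t=1,\dots,T. \tag{1}
$$

There are $N$ candidate covariates. The first $k$ are the signals, the next $k_T^*$ are the pseudo-signals, and the rest are the noise variables. Let $\bar\beta_j=T^{-1}\sum_t\mathbb E(\beta_{jt})$, and define the average net effect of covariate $i$ by $\bar\theta_i=T^{-1}\sum_t\mathbb E(x_{it}y_t)$. In CPS the net effects of the noise variables are of order $T^{-\epsilon_i}$ with $\epsilon_i\ge1/2$. We use only that

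$$
|\bar\theta_i|\le CT^{-1/2}\qquad\text{for all } i>k+k_T^*. \tag{2}
$$

Let $\hat\sigma_i^2$ be the mean squared residual in the least squares regression of $y_t$ on $x_{it}$ alone. For fixed $0<p<1$ and $\delta>0$, set

$$
t_i=\frac{\sqrt T\,\langle x_iy\rangle}{\hat\sigma_i\sqrt{\langle x_i^2\rangle}},\qquad c_p=\Phi^{-1}\Big(1-\frac{p}{2N^\delta}\Big),
$$

where $\Phi$ is the standard normal distribution function. If the denominator vanishes, $|t_i|$ is $0$ or $\infty$ according as the numerator vanishes or not. OCMT selects covariate $i$ when $|t_i|>c_p$. Since $\hat\sigma_i^2\langle x_i^2\rangle=\langle x_i^2\rangle\langle y^2\rangle-\langle x_iy\rangle^2$,

$$
\text{covariate } i \text{ is selected}\iff (T+c_p^2)\,\langle x_iy\rangle^2>c_p^2\,\langle x_i^2\rangle\langle y^2\rangle. \tag{3}
$$

We denote by $\mathcal A_0$ the event that every signal is selected and no noise variable is.

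## 3 Asymptotic properties of OCMT

Let $\mathcal F_t$ be generated by the covariates, coefficients and errors up to date $t$, and write $\mathbb E_{t-1}=\mathbb E(\cdot\mid\mathcal F_{t-1})$. Define

$$
\bar\sigma_{x_i}^2=\frac1T\sum_t\mathbb E(x_{it}^2),\qquad
\bar\sigma_{\eta_i}^2=\frac1T\sum_t\mathbb E(y_t^2)-\frac{\bar\theta_i^2}{\bar\sigma_{x_i}^2},
$$

$$
\bar\omega_{iy}^2=\frac1T\sum_t\mathbb E_{t-1}(x_{it}^2y_t^2),\qquad
\bar\omega_y^2=\frac1T\sum_t\mathbb E_{t-1}(y_t^2).
$$

Thus $\bar\sigma_{\eta_i}^2$ is the mean squared error of the population regression of $y_t$ on $x_{it}$.

### 3.1 Assumptions

**Assumption 1 (Signals).** (a) $k$ is fixed. (b) The coefficient process $\{\beta_{jt}\}$ is independent of the process $\{x_{it},u_t\}$. (c) For each $j\le k$, $|\bar\theta_j|=\ominus(T^{-\vartheta_j})$ with $0\le\vartheta_j<1/2$.

**Assumption 2 (Martingale differences).** For each of $x_{it}x_{i't}$, $u_t^2$, $x_{it}u_t$ and $\beta_{jt}$, the conditional mean given $\mathcal F_{t-1}$ equals the unconditional mean. Also, $|T^{-1}\sum_t\mathbb E(x_{it}u_t)|\le CT^{-1/2}$.

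**Assumption 3 (Tails).** There are $K_0,K_1,s>0$ such that $\Pr(|Z|>\alpha)\le K_0\exp(-K_1\alpha^s)$ for all $\alpha>0$, whenever $Z$ is one of the $x_{it}$, $\beta_{jt}$ or $u_t$.

**Assumption 4 (Non-degeneracy).** There is $\nu>0$ such that, for large $T$, $\bar\omega_y^2\ge\nu$ almost surely and $\bar\sigma_{x_i}^2\ge\nu$ for every noise variable.

Assumptions 1–3 are those of CPS, less a condition on the size of $\bar\beta_j$ that we do not need. Assumption 4 is tacit in CPS, who identify $\mathbb E_{t-1}(y_t^2)$ with $\mathbb E(y_t^2)$ and treat $\bar\sigma_{x_i}$ and $\bar\sigma_{\eta_i}$ as being of order one in the proof of their Lemma S-2.6. Pseudo-signals are subject to no restriction on their number or net effects until Section 3.3.

### 3.2 Selection consistency

Consider the two ratios

$$
\mathcal X_{NT}=\min_{i>k+k_T^*}\frac{\bar\sigma_{\eta_i}^2\bar\sigma_{x_i}^2}{\bar\omega_{iy}^2},\qquad
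\mathcal X_{NT}^*=\min_{i>k+k_T^*}\frac{\bar\omega_y^2\,\bar\sigma_{x_i}^2}{\bar\omega_{iy}^2},
$$

where an empty minimum or a ratio with zero denominator is $+\infty$. The first is the ratio used by CPS. Both are random in general, so we bound the probability of error on the event that the ratio reaches a given level.

**Theorem 1.** *Suppose that (1), (2) and Assumptions 1–4 hold, and that $N=\ominus(T^\kappa)$ with $\kappa>0$. There is $C_1>0$ with the following property. For each $0<\pi<1$ there is $T_0$ such that, for all $T\ge T_0$ and all $\chi>0$,*

$$
\Pr\big(\mathcal A_0^c\cap\{\mathcal X_{NT}^*\ge\chi\}\big)\le T^{\kappa[1-\chi(1-\pi)^2\delta]}+\exp(-T^{C_1}). \tag{4}
$$

**Corollary 1 (Theorem 1 of CPS).** *Suppose also that $\bar\omega_y^2$ is non-random. Then (4) holds with $\mathcal X_{NT}$ in place of $\mathcal X_{NT}^*$. In particular, let $\chi_T>0$ be non-random with $\chi_T\le\mathcal X_{NT}$ almost surely. For any $0<\pi<1$ and any null sequence $d_T>0$,*

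$$
\Pr(\mathcal A_0)=1-O\Big[T^{\kappa\left(1-\chi_T\left(\frac{1-\pi}{1+d_T}\right)^2\delta\right)}\Big]-O\big[T^\kappa\exp(-T^{C_1})\big]. \tag{5}
$$

CPS write $\mathcal X_{NT}$ itself in the exponent. When this ratio is non-random, taking $\chi_T=\mathcal X_{NT}$ gives exactly their formula. When it is random, we read their formula through a non-random lower bound, since $\Pr(\mathcal A_0)$ is a number.

**Remark 1.** The extra hypothesis of Corollary 1 holds if the $\mathbb E_{t-1}(\beta_{jt}\beta_{lt})$ are non-random. This covers deterministic breaks and serially independent random coefficients. Lemma S-2.1 of CPS asserts that $\mathbb E_{t-1}(y_t^2)$ is always non-random, but its proof replaces $\mathbb E_{t-1}(\beta_{jt}\beta_{lt})$ by a product of conditional means.

**Remark 2.** Suppose each noise variable has a constant second moment and satisfies $\mathbb E_{t-1}(x_{it}^2y_t^2)=\mathbb E(x_{it}^2)\mathbb E_{t-1}(y_t^2)$. Then $\mathcal X_{NT}^*=1$, so $\Pr(\mathcal A_0)\to1$ for every $\delta>1$. The recommendation in Corollary S.1 of CPS therefore stands whether or not $\bar\omega_y^2$ is random.

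The next two examples show that (5) does not follow from Assumptions 1–3 alone. In both, $k=1$, $k_T^*=0$ and $N=T$, and the $g_{it}$ are independent standard normal variables.

**Example 1 (Random $\bar\omega_y^2$).** Given $\delta>0$, fix an integer $m>\max(1,4\delta)$, set $b^2=8m/\delta$, and let $T$ run through the multiples of $m$. Let $B$ equal $0$ or $b$ with equal probability, and let $\xi_t,\varepsilon_t$ be symmetric random signs. These variables and the $g_{it}$ are mutually independent. Put $\beta_{1t}=1+B\xi_t$ and, for $i\ge2$,

$$
(x_{1t},u_t,x_{it})=
\begin{cases}
(0,\ \sqrt m\,\varepsilon_t,\ \sqrt m\,g_{it}) & \text{if } m \text{ divides } t,\\
(1,\ 0,\ 0) & \text{otherwise.}
\end{cases}
$$

Assumptions 1–4 hold. For $i\ge2$ we have $\bar\theta_i=0$, $\bar\sigma_{x_i}^2=1$, $\bar\omega_{iy}^2=m$ and $\bar\sigma_{\eta_i}^2\ge b^2/4$. Hence $\mathcal X_{NT}$ is a constant with $\mathcal X_{NT}\delta\ge2$, and (5) would give $\Pr(\mathcal A_0)\to1$.

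However, the variables $Z_i=\sqrt{T/m}\,\langle x_iy\rangle$, $i\ge2$, are independent standard normals, so $\max_iZ_i^2/(2\log T)\to1$ in probability. By the exponential tail of the chi-squared distribution, $\max_i\langle x_i^2\rangle\le2$ with probability tending to one. If in addition $B=0$, then $\langle y^2\rangle<2$ and $t_i^2\ge mZ_i^2/4$. Since $c_p^2\sim2\delta\log T$ and $m/4>\delta$, we obtain $\Pr(\mathcal A_0)\le1/2+o(1)$.

**Example 2 (Vanishing variances).** In both of the following cases $x_{1t}=1$, Assumptions 1–3 hold, $\bar\omega_y^2$ is non-random and $\mathcal X_{NT}\to1$. Yet (5) fails for every $\delta>1$.

(a) Let $\beta_{1t}=1$, let the $u_t$ be independent with density $e^{-|u|}/2$, and let every noise variable be the indicator of $t=1$. Then $\bar\theta_i=\bar\sigma_{x_i}^2=1/T$ and $t_i^2=Ty_1^2/\sum_{t\ge2}y_t^2$. As $\mathbb E(y_t^2)=3$, for large $T$ we have $\Pr(\mathcal A_0^c)\ge\frac12\Pr(y_1>2c_p)\ge\frac14e^{-2c_p}$. This decays more slowly than any power of $T$.

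(b) Let $\beta_{1t}=T^{-1/4}$, $u_t=0$ and $x_{it}=T^{-1/4}+g_{it}$ for $i\ge2$. Then $\bar\theta_i=\bar\omega_y^2=T^{-1/2}$ and $t_2/T^{1/4}\to1$ in probability, so $\Pr(\mathcal A_0)\to0$.

### 3.3 The post-selection regression

Let $\tilde{\mathbf x}_t$ collect the signals and pseudo-signals. The remaining results use two further assumptions of CPS.

**Assumption 5 (Eigenvalues).** The smallest eigenvalue of $\boldsymbol\Sigma=T^{-1}\sum_t\mathbb E(\tilde{\mathbf x}_t\tilde{\mathbf x}_t')$ exceeds a constant $\mu>0$.

**Assumption 6 (Weak time dependence).** For $j,l\le k$, the variables $h_{jl,t}=x_{jt}x_{lt}(\beta_{jt}-\bar\beta_j)(\beta_{lt}-\bar\beta_l)$ satisfy $\operatorname{Var}(\sum_th_{jl,t})=O(T)$.

Regress $y_t$ on the selected covariates, and denote the least squares estimator by $\hat{\boldsymbol\gamma}$ and the sum of squared residuals by SSR. Let $\boldsymbol\gamma$ have entry $\bar\beta_j$ for a selected signal $j$, and zero for any other selected covariate.

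**Theorem 2 (Theorems 2 and 3 of CPS).** *Suppose that (1) and Assumptions 1–3 and 5 hold, that $k_T^*=O(T^d)$ with $0\le d<1/2$, and that $\Pr(\mathcal A_0)\to1$. Suppose either (i) each $\mathbb E(\beta_{jt})$ is constant in $t$, or (ii) $\mathbb E(\tilde{\mathbf x}_t\tilde{\mathbf x}_t')$ is constant in $t$. Then $\|\hat{\boldsymbol\gamma}-\boldsymbol\gamma\|=O_p(T^{(d-1)/2})$. If Assumption 6 also holds, then*

$$
T^{-1}\mathrm{SSR}=\frac1T\sum_t\mathbb E(u_t^2)+\bar\Delta+\bar R+O_p(T^{-1/2})+O_p(T^{d-1}),
$$

*where*

$$
\bar\Delta=\frac1T\sum_{t,j,l}\mathbb E(h_{jl,t})\ge0,\qquad
\bar R=\frac2T\sum_{t,j}\big[\mathbb E(\beta_{jt})-\bar\beta_j\big]\mathbb E(x_{jt}u_t).
$$

**Remark 3.** The CPS proofs also use $\Pr(\mathcal A_0)\to1$. By Theorem 1, this holds if $\Pr(\mathcal X_{NT}^*\ge\chi)\to1$ for some fixed $\chi>1/\delta$. The term $\bar R$ is absent from their statement. It vanishes in case (i). In case (ii) it vanishes when $\mathbb E(x_{jt}u_t)=0$, which they invoke in proving that case.

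## 4 Concluding remarks

Selection consistency of OCMT under parameter instability follows from identity (3) and one martingale inequality. Time variation in the coefficients causes no difficulty because it leaves the conditional mean of $x_{it}y_t$ non-random. It can make the conditional second moment of $y_t$ random, and the ratio to use in the error bound is then $\mathcal X_{NT}^*$.

# Theory Supplement

Section S-1 proves the theorems. Section S-2 proves the one lemma that is used.

## S-1 Proofs of the theorems

**Additional notations:** For an adapted, square integrable sequence $z_t$, put

$$
S(z)=\frac1{\sqrt T}\sum_t(z_t-\mathbb E_{t-1}z_t),\qquad
V(z)=\frac1T\sum_t\mathbb E_{t-1}(z_t^2),\qquad
M(z)=\max_{1\le t\le T}|z_t|.
$$

Let $U$ be an integrable function of the coefficients, and $W$ an integrable function of the covariates and errors. Assumption 1(b) gives

$$
\mathbb E_{t-1}(UW)=\mathbb E_{t-1}(U)\,\mathbb E_{t-1}(W), \tag{S.1}
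$$

as one checks by integrating over the intersection of a past event of the coefficients with a past event of the covariates and errors. By (1) and Assumption 2, $\mathbb E_{t-1}(x_{it}y_t)$ is therefore non-random, and so is $\mathbb E_{t-1}(x_{it}^2)$. Hence

$$
\langle x_iy\rangle=\bar\theta_i+\frac{S(x_iy)}{\sqrt T},\qquad
\langle x_i^2\rangle=\bar\sigma_{x_i}^2+\frac{S(x_i^2)}{\sqrt T},\qquad
\langle y^2\rangle=\bar\omega_y^2+\frac{S(y^2)}{\sqrt T}. \tag{S.2}
$$

### S-1.1 Proof of Theorem 1

Fix $a>0$ with $a<1/12$ and $a<1/2-\max_j\vartheta_j$. Define $\rho\in(0,1)$ by $\rho^3=(1-\pi)^2$, and put $L=\kappa\delta\log T$. Since $-\log[1-\Phi(c)]\sim c^2/2$ as $c\to\infty$, we have $c_p^2\sim2L$. Throughout, $T$ exceeds a non-random threshold that does not depend on $i$ or $\chi$.

*Step 1: a likely event.* Let $\mathcal G$ be the event that $M(z)$, $V(z)$ and $|S(z)|$ are all at most $T^a$, for each of the $2N+1$ sequences $z=x_iy,\ x_i^2,\ y^2$.

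Integrating the tail bound in Assumption 3 shows that $x_{it}$, $\beta_{jt}$ and $u_t$ have $L^n$ norms at most $Cn^{1/s}$ for all real $n\ge1$. The inequalities of Hölder, Minkowski and Jensen then give $\|Z\|_n\le Cn^{8/s}$, both for $Z=z_t$ and for $Z=V(z)$. By Markov's inequality with $n=T^{as/16}$,

$$
\Pr(|Z|>T^a)\le(CT^{-a/2})^n\le e^{-n}.
$$

Lemma 1 with $v=2r=T^a$ bounds the probability that $|S(z)|>T^a$ while $M(z),V(z)\le T^a$. Adding these bounds,

$$
\Pr(\mathcal G^c)\le(2N+1)\big[(T+1)\exp(-T^{as/16})+3\exp(-T^a/2)\big]. \tag{S.3}
$$

*Step 2: the signals.* On $\mathcal G$, for $j\le k$, (S.2) and the choice of $a$ give

$$
\sqrt T\,|\langle x_jy\rangle|\ge\sqrt T\,|\bar\theta_j|-T^a>c_pT^a\ge c_p\sqrt{\langle x_j^2\rangle\langle y^2\rangle}.
$$

By (3), every signal is selected.

*Step 3: the noise variables.* Suppose first that $1/\delta\le\chi\le T^a$. Work on $\mathcal G\cap\{\mathcal X_{NT}^*\ge\chi\}$, suppose that noise variable $i$ is selected, and put $z=x_iy$.

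By (S.2) and Assumption 4, $\langle x_i^2\rangle\langle y^2\rangle\ge(1-T^{a-1/2}/\nu)^2\,\bar\sigma_{x_i}^2\bar\omega_y^2$. Hence (2) and (3) give

$$
|S(z)|\ge[1-o(1)]\sqrt{2L}\,\bar\sigma_{x_i}\bar\omega_y-C,
$$

where the $o(1)$ term is non-random and free of $i$. Since $\bar\sigma_{x_i}\bar\omega_y\ge\nu$ and $L\to\infty$, the constant is negligible. Together with the definition of $\mathcal X_{NT}^*$, this yields

$$
S(z)^2\ge2\rho L\,\bar\sigma_{x_i}^2\bar\omega_y^2,\qquad V(z)=\bar\omega_{iy}^2\le\bar\sigma_{x_i}^2\bar\omega_y^2/\chi. \tag{S.4}
$$

By Assumption 4 and (S.2), $\nu\le\bar\omega_y^2\le2T^a$. Thus $\rho q\le\bar\omega_y^2\le q$ for some $q$ among the first $O(\log T)$ terms of the sequence $\nu,\nu/\rho,\nu/\rho^2,\dots$. Set $v=\bar\sigma_{x_i}^2q/\chi$ and $r=\rho^2\chi L$. By (S.4) and $a<1/12$,

$$
S(z)^2\ge2rv,\qquad V(z)\le v,\qquad \frac{2rM(z)^2}{v}\le\frac{2LT^{4a}}{\nu^2}\le T^{1/3}.
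$$

For each fixed pair $(i,q)$, Lemma 1 bounds the probability of these three inequalities by $3e^{-r}$. Summing over the pairs and using Step 2,

$$
\Pr\big(\mathcal A_0^c\cap\mathcal G\cap\{\mathcal X_{NT}^*\ge\chi\}\big)\le C(\log T)\,T^{\kappa(1-\rho^2\chi\delta)}\le T^{\kappa(1-\rho^3\chi\delta)}. \tag{S.5}
$$

The last inequality uses $\chi\delta\ge1$.

If $\chi<1/\delta$, the right side of (4) exceeds one. If $\chi>T^a$, the left side of (S.5) is at most its value at $\chi=T^a$, which is at most $\exp(-T^a)$. Adding (S.3) proves (4) for any positive $C_1<\min(a,as/16)$. ∎

### S-1.2 Proof of Corollary 1

If $\bar\omega_y^2$ is non-random, it equals its mean $T^{-1}\sum_t\mathbb E(y_t^2)$, which is at least $\bar\sigma_{\eta_i}^2$. Hence $\mathcal X_{NT}^*\ge\mathcal X_{NT}$, and the first claim follows. For (5), take $\chi=\chi_T$ and note that dividing $1-\pi$ by $1+d_T$ only enlarges the bound. ∎

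### S-1.3 Proof of Theorem 2

An adapted sequence with non-random conditional means and bounded second moments is serially uncorrelated, so its sample mean has variance at most $C/T$. Put

$$
e_t=y_t-\sum_{j\le k}\bar\beta_jx_{jt}=\sum_{j\le k}(\beta_{jt}-\bar\beta_j)x_{jt}+u_t.
$$

By (S.1) and Assumptions 2 and 3, this variance bound applies to $x_{it}x_{i't}$, $x_{it}e_t$, $u_t^2$ and $(\beta_{jt}-\bar\beta_j)x_{jt}u_t$.

In both cases (i) and (ii), $\sum_t[\mathbb E(\beta_{jt})-\bar\beta_j]\,\mathbb E(x_{it}x_{jt})=0$ for $i\le k+k_T^*$ and $j\le k$. Thus $|\mathbb E\langle x_ie\rangle|=|\mathbb E\langle x_iu\rangle|\le CT^{-1/2}$ for these $i$. Summing over coordinates,

$$
\mathbb E\|\langle\tilde{\mathbf x}e\rangle\|^2=O(T^{d-1}),\qquad
\mathbb E\|\langle\tilde{\mathbf x}\tilde{\mathbf x}'\rangle-\boldsymbol\Sigma\|_F^2=O(T^{2d-1})=o(1).
$$

So, with probability tending to one, $\mathcal A_0$ occurs and all eigenvalues of $\langle\tilde{\mathbf x}\tilde{\mathbf x}'\rangle$ are at least $\mu/2$. The same lower bound then holds for every principal submatrix. On this event the vector $\mathbf w_t$ of selected covariates is a subvector of $\tilde{\mathbf x}_t$, and $y_t=\mathbf w_t'\boldsymbol\gamma+e_t$. Therefore

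$$
\|\hat{\boldsymbol\gamma}-\boldsymbol\gamma\|=\|\langle\mathbf w\mathbf w'\rangle^{-1}\langle\mathbf we\rangle\|\le\frac2\mu\|\langle\tilde{\mathbf x}e\rangle\|=O_p(T^{(d-1)/2}),
$$

$$
0\le\langle e^2\rangle-T^{-1}\mathrm{SSR}=\langle\mathbf we\rangle'\langle\mathbf w\mathbf w'\rangle^{-1}\langle\mathbf we\rangle\le\frac2\mu\|\langle\tilde{\mathbf x}e\rangle\|^2=O_p(T^{d-1}).
$$

Finally,

$$
e_t^2=u_t^2+\sum_{j,l}h_{jl,t}+2\sum_j(\beta_{jt}-\bar\beta_j)x_{jt}u_t.
$$

By the variance bound and Assumption 6, the sample means of these three terms lie within $O_p(T^{-1/2})$ of $T^{-1}\sum_t\mathbb E(u_t^2)$, $\bar\Delta$ and $\bar R$, respectively. The middle term equals $(e_t-u_t)^2$, so $\bar\Delta\ge0$. ∎

## S-2 Main lemma

**Lemma 1.** *For any adapted, square integrable sequence $z_t$ and any constants $r,v>0$,*

$$
\Pr\big[S(z)^2\ge2rv,\ \ V(z)\le v,\ \ 2rM(z)^2\le T^{1/3}v\big]\le3e^{-r}.
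$$

**Proof.** The function $w-\log(1+w+w^2/2)$ vanishes at zero. Its derivative, $(w^2/2)/(1+w+w^2/2)$, is non-negative everywhere and is at most $w^2/2$ for $w\ge0$. Hence

$$
\log(1+w+w^2/2)\ge w-|w|^3/6\qquad\text{for all real } w. \tag{S.6}
$$

Put $\lambda=\sqrt{2r/v}$, $w_t=\lambda z_t/\sqrt T$ and $m_t=\mathbb E_{t-1}(w_t+w_t^2/2)$, and let

$$
P=\prod_{t=1}^T(1+w_t+w_t^2/2)\,e^{-m_t}.
$$

Each factor is positive and has conditional mean $(1+m_t)e^{-m_t}\le1$, so $\mathbb E(P)\le1$. On the event in the lemma, $|w_t|\le T^{-1/3}$ for all $t$. If also $S(z)>0$, then (S.6) gives

$$
\log P\ge\lambda S(z)-\tfrac12\lambda^2V(z)-\tfrac16\ge2r-r-\tfrac16.
$$

By Markov's inequality, this part of the event has probability at most $e^{1/6-r}$. Replacing $z_t$ by $-z_t$ covers the part where $S(z)<0$, and $2e^{1/6}<3$. ∎
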